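\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathcal R}
\newcommand{\tR}{\widetilde{\mathcal R}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\varrho}
\newcommand{\remark}[1]{\medskip\noindent\textbf{Remark #1.}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Exact Price of Multi--period Risk in Multi--armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit learner may judge its total reward by a risk measure instead of an expectation. We determine the exact logarithmic regret of this multi--period problem, against the best adaptive policy that knows the arms. Every regular risk measure has an explicit exponent $\kappa\geq 1/2$, and the regret constants achievable under it are exactly $\kappa$ times those achievable in expectation. This holds for any class of light--tailed instances with a unique, non--deterministic best arm, whatever its structure or feedback model. Thus value--at--risk costs half the Lai--Robbins constant, conditional value--at--risk costs exactly that constant, and mean--semideviation costs three halves of it. Regularity includes every law--invariant coherent risk measure that permits logarithmic regret on Bernoulli arms. We also show that a tie between two arms can force a value--at--risk regret of order $\sqrt n$.
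\end{abstract}

\section{Introduction}

In a stochastic multi--armed bandit, a learner pulls one of $K$ arms in each of $n$ rounds and collects the sum of the rewards. When this sum is judged by its expectation, the cost of learning is known exactly. The optimal regret on an instance $\nu$ is asymptotic to $c(\nu)\log n$, where $c(\nu)$ is the constant of Lai and Robbins~\cite{lr,bk}, or its analogue for structured problems and reinforcement learning~\cite{gl,ls,dm}. An investor or an insurer, however, lives through the $n$ rounds only once, and often judges the outcome by a quantile or by a coherent risk measure~\cite{artzner}.

Sani, Lazaric and Munos~\cite{slm} brought risk--aversion to this model through the empirical mean--variance of the reward sequence. Later work has mostly kept to \textit{single--period} criteria, which score the distribution of one reward or the empirical distribution of a run~\cite{vz16,cmz,baudry,chang}. In their conclusions, the authors of~\cite{slm} also raised the \textit{multi--period} problem, where the risk measure is applied to the sum. The best policy then need not stay with one arm, and the regret is not a sum over rounds.

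Much less is known about this problem. Yu and Nikolova~\cite{yn} gave sample complexity bounds, and Vakili and Zhao~\cite{vz15} obtained polylogarithmic regret for the value--at--risk of the total reward. Chen, Epstein and Zhang~\cite{cez} studied the large--horizon limit when the arms are known. A related line of work analyzes the tail of the pseudo--regret~\cite{ams,sa,szz}. The result closest to ours is by Fan and Glynn~\cite{fg}, who proved a sharp trade--off between the exponent of this tail and the amount of exploration in unstructured bandits. That trade--off does not say which exponent a given risk measure calls for. The total reward fluctuates on the scale $\sqrt n$, far above the regret, and the answer depends on how this noise interacts with the errors of the learner.

In this paper we show that the multi--period problem factorizes:
\[
\text{optimal regret}\;\sim\;\kappa(\rk)\times c(\nu)\times\log n .
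\]
The factor $\kappa(\rk)$ depends only on the risk measure $\rk$, and $c(\nu)$ is the risk--neutral constant. The proof is a reduction in both directions, so it transfers lower bounds as well as algorithms, even for classes where $c(\nu)$ has not been computed. Section~\ref{s:setting} defines the problem and the exponent. Section~\ref{s:gcc} presents the algorithm and the main theorem. Section~\ref{s:limits} shows that the two main assumptions cannot be dropped, and Sections~\ref{s:discussion} and~\ref{s:conclusions} give intuition and open questions. All proofs are in the appendix.

\section{Multi--period Risk Multi--arm Bandit}\label{s:setting}

An instance $\nu=(\nu_1,\ldots,\nu_K)$ consists of $K\geq2$ distributions on an observation space. The $s$-th pull of arm $i$ reveals $O_{i,s}\sim\nu_i$, and all observations are independent. The reward $X_{i,s}$ is a known function of $O_{i,s}$, with mean $\mu_i$. In an ordinary bandit the observation is the reward itself. In episodic reinforcement learning an arm is a policy and the observation is a trajectory.

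The learner knows the horizon $n$ and a class $\M$ containing $\nu$. We assume only that, in each instance of $\M$,
\begin{itemize}
\item every reward has an exponential moment, i.e., $\E e^{\lambda|X_{i,1}|}<\infty$ for some $\lambda>0$;
\item a unique arm $i^*$ has the largest mean $\mu^*$, and its reward has variance $\sigma^2>0$.
\end{itemize}
Let $\Delta_i=\mu^*-\mu_i$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. If a policy collects the rewards $Z_1,\ldots,Z_n$ and pulls arm $i$ a total of $T_{i,n}$ times, its loss and its pseudo--regret are
\[
L_n=n\mu^*-\sum_{t=1}^n Z_t,\qquad\qquad \tR_n=\sum_{i=1}^K T_{i,n}\Delta_i .
\]
We write $Q_X(u)=\inf\{x:\Prob[X\leq x]\geq u\}$ and $\bar u=\min(u,1-u)$ for $u\in(0,1)$.

\begin{definition}
A risk measure is a real--valued map $\rk$ on the random variables with an exponential moment that is law--invariant, is monotone, and satisfies $\rk(aX+b)=a\rk(X)+b$ for $a\geq0$ and $b\in\mathbb R$. It is coherent if it is also subadditive and $\rk(X\wedge k)\to\rk(X)$ as $k\to\infty$. It is regular if there are $A>0$ and $\gamma\in(0,1]$ such that, for all $X$ and $Y$,
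\begin{equation}\label{eq:regular}
\rk(X)-\rk(Y)\leq A\sup_{0<u<1}\bar u^{\gamma}\big(Q_X(u)-Q_Y(u)\big)_+ .
\end{equation}
\end{definition}

Regularity asks that the influence of extreme quantiles decay at some polynomial rate. It requires no convexity.

\begin{definition}
The regret of an algorithm $\A$ is
\[
\R^\rk_n(\A,\nu)=\rk\big(L_n(\A)\big)-\inf_\pi\rk\big(L_n(\pi)\big),
\]
where $\pi$ ranges over all randomized, history--dependent policies, which may depend on $\nu$. A function $f:\M\to[0,\infty)$ is $\rk$--achievable if a single algorithm satisfies $\limsup_n\R^\rk_n(\A,\nu)/\log n\leq f(\nu)$ for every $\nu\in\M$.
\end{definition}

The centering $n\mu^*$ cancels in the regret, and $\rk=\E$ gives the usual expected regret $\E[\tR_n]$. From now on $G$ is a standard Gaussian with distribution function $\Phi$, and $B_\delta$ is an independent Bernoulli variable with mean $\delta$. The benchmark has a simple expansion.

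\begin{lemma}\label{l:oracle}
If $\rk$ is regular, then $\inf_\pi\rk(L_n(\pi))=\sigma\sqrt n\,\rk(G)+o(\log n)$.
\end{lemma}

A learner that settles on a wrong arm with probability $\delta$ adds a rare loss of order $n$ to this Gaussian noise. The next definition measures how rare the error must be for $\rk$ to ignore it.

\begin{definition}
For real $n\geq1$ let $\Pi(n,\delta)=\rk(\sqrt n\,G+nB_\delta)-\rk(\sqrt n\,G)$. The risk exponent of $\rk$ is
\[
\kappa(\rk)=\inf\Big\{a>0:\ \sup_{n\geq1}\Pi(n,n^{-a})<\infty\Big\}.
\]
\end{definition}

We also use $H(x,\delta)=\rk(G+xB_\delta)-\rk(G)$ for $x\geq0$. This function is non--decreasing in both arguments, and $\Pi(n,\delta)=\sqrt n\,H(\sqrt n,\delta)$.

\begin{lemma}\label{l:exponent}
\textup{(a)} Every regular risk measure has $1/2\leq\kappa\leq1/\gamma$.

\textup{(b)} Let $\rk(X)=\int Q_X\,d\omega$ be a distortion risk measure, where $\omega$ is a probability measure on $(0,1)$ with $\int\bar u^{-\gamma}d\omega<\infty$ for some $\gamma\in(0,1]$. Let $g(t)=\omega((1-t,1))$ and $\beta=\liminf_{t\downarrow0}\log g(t)/\log t\in(0,\infty]$. Then $\rk$ is regular and $\kappa=\max(1/2,1/\beta)$.

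\textup{(c)} For $c\in(0,1]$ and $p>1$, the mean--semideviation $\rk(X)=\E X+c\|(X-\E X)_+\|_p$ is regular and $\kappa=(p+1)/2$.
\end{lemma}

In particular, the common criteria have the following exponents.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Risk measure of the total loss & $\kappa$\\
\hline\hline
Value--at--risk (a quantile), at any level in $(0,1)$ & $1/2$\\
Expectation & $1$\\
Conditional value--at--risk, at any level in $(0,1)$ & $1$\\
Mean--semideviation of order $p$ & $(p+1)/2$\\
Power distortion $g(t)=t^{1/p}$, $p\geq1$ & $p$\\
\hline
\end{tabular}
\end{center}

\section{The Guess--Certify--Commit Algorithm}\label{s:gcc}

We connect different risk measures through a testing problem in which no risk measure appears. Verifying a guessed arm before trusting it is an idea of earlier work~\cite{karnin,ls,dm}, and our three phases follow~\cite{ls,dm}. Those papers design a test for the model at hand. Here the test is extracted from an arbitrary algorithm, which may have been designed for another risk measure.

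\subsection{The Algorithm}

A \textit{test} is a policy that makes a bounded number of pulls and then accepts or rejects.

\begin{definition}\label{d:cert}
A function $f:\M\to[0,\infty)$ is certifiable if there are tests $\T_j(i)$, for $j\geq1$ and $i\leq K$, each making at most $t_j$ pulls, and positive sequences $\alpha_j,\zeta_j\to0$, with the following properties. For every $\nu\in\M$ and all $j\geq j_0(\nu)$,
\begin{itemize}
\item[\textup{(T1)}] if $i\neq i^*$, then $\T_j(i)$ accepts with probability at most $\alpha_j$;
\item[\textup{(T2)}] $\T_j(i^*)$ rejects with probability at most $\zeta_j$;
\item[\textup{(T3)}] the expected pseudo--regret of $\T_j(i^*)$ is at most $(f(\nu)+o(1))\log(1/\alpha_j)$.
\end{itemize}
\end{definition}

The next lemma restates the definition of $\kappa$ with logarithmic margins, which will absorb the unknown gaps and variance. Its first part sets the confidence level of the algorithm, and its second part is used in the converse.

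\begin{lemma}\label{l:calib}
Let $\rk$ be regular.

\textup{(a)} There is a sequence $\eps_n\leq n^{-1/2}$ with $\log(1/\eps_n)\sim\kappa\log n$ such that $\sqrt n\,H(\sqrt n\log n,2\eps_n)\leq1$ for all large $n$.

\textup{(b)} There are integers $n_j\uparrow\infty$ and numbers $\delta_j$ with $\log(1/\delta_j)\sim\kappa\log n_j$ such that $\sqrt{n_j}\,H(\sqrt{n_j}/\log^5n_j,\delta_j)\geq\log^5n_j$.
\end{lemma}

Given tests as in Definition~\ref{d:cert}, let $\ell_j=(1-2\zeta_j)\log(1/\alpha_j)-\log2$. After discarding finitely many $j$, we have $\zeta_j<1/4$ and $\ell_j\geq1$. At horizon $n$ we use the largest $j\leq n$ with $\max(t_j,\ell_j,1/\zeta_j)\leq\log\log n$, and we repeat that test $k=\lceil\log(2/\eps_n)/\ell_j\rceil$ times. Figure~\ref{f:gcc} gives the resulting algorithm, \textsl{GCC}. For the finitely many $n$ at which it is not defined, any policy may be used.

\begin{figure}[ht]
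\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Input:} horizon $n$, tests $\T_j(\cdot)$, tolerance $\zeta_j$, number of repetitions $k$
\begin{enumerate}
\item \textit{Guess.} Pull each arm $\lceil\sqrt{\log n}\rceil$ times. Let $I$ be an arm with the largest empirical mean.
\item \textit{Certify.} Run $\T_j(I)$ afresh $k$ times. If more than $2\zeta_jk$ runs reject, pull each arm $\lceil\log n\log\log n\rceil$ more times and replace $I$ by an arm with the largest empirical mean on these new samples.
\item \textit{Commit.} Pull $I$ in all remaining rounds.
\end{enumerate}
\end{minipage}}
\caption{The \textsl{GCC} algorithm.}\label{f:gcc}
\end{figure}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Let $\M$ be any class as in Section~\ref{s:setting}, let $\rk$ be any regular risk measure, and let $f:\M\to[0,\infty)$. The following statements are equivalent.
\begin{itemize}
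\item[\textup{(i)}] $\kappa(\rk)f$ is $\rk$--achievable.
\item[\textup{(ii)}] $f$ is certifiable.
\item[\textup{(iii)}] $f$ is achievable for the expected regret.
\end{itemize}
When they hold, \textsl{GCC} achieves $\kappa(\rk)f$.
\end{theorem}

Call an achievable function \textit{optimal} if it is pointwise no larger than every other achievable function.

\begin{corollary}\label{cor}
If $c$ is optimal on $\M$ for the expected regret, then $\kappa(\rk)c$ is optimal for $\rk$. That is, one algorithm has $\R_n^\rk\leq(\kappa(\rk)c(\nu)+o(1))\log n$ on every instance, and every algorithm with logarithmic regret on all instances satisfies
\[
\limsup_{n\to\infty}\frac{\R^\rk_n(\A,\nu)}{\log n}\geq\kappa(\rk)\,c(\nu)\qquad\text{for every }\nu\in\M .
\]
\end{corollary}

\remark{1 (the bound)} Let $\M$ consist of all ordinary bandits with rewards in $[0,1]$ that satisfy our assumptions. By the lower bound of~\cite{bk} and the matching upper bound of~\cite{ht}, the optimal risk--neutral function is
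\[
c(\nu)=\sum_{i\neq i^*}\frac{\Delta_i}{\inf\{\KL(\nu_i\|\lambda):\ \lambda\text{ on }[0,1]\text{ with mean above }\mu^*\}} .
\]
The alternatives used in the lower bound lie in $\M$, because such a $\lambda$ with finite divergence cannot be a point mass. Hence the optimal value--at--risk regret is $\frac12c(\nu)\log n$. This replaces the polylogarithmic guarantee of~\cite{vz15} by an exact constant, which is half the Lai--Robbins bound.

\remark{2 (structured problems)} The theorem assumes no parametric form, compactness or continuity of $\M$. Corollary~\ref{cor} therefore applies to the optimal constants for finite--armed linear bandits~\cite{ls}. It also applies to the decision problems of~\cite{dm}, including episodic tabular reinforcement learning, whenever the optimal decision has a non--deterministic reward.

\remark{3 (the converse)} The harder implication is from (i) to (ii). It must recover an expected exploration cost and a polynomially small error probability from one nonlinear statistic of a variable of size $\sqrt n$. The martingale central limit theorem is too coarse for this: its error of order $\log n/\sqrt n$~\cite{bolthausen} moves a quantile by as much as the regret itself. We instead couple every policy with the optimal arm, and show that the relevant decisions depend on few of that arm's samples (Lemma~\ref{l:risk}).

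\section{The Limits of Logarithmic Regret}\label{s:limits}

Among coherent risk measures, regularity is exactly the condition under which logarithmic regret is possible. Let $\nu$ and $\nu'$ be the two--armed Bernoulli instances with means $(1/2,1/4)$ and $(1/2,3/4)$.

\begin{theorem}\label{thm:coherent}
For a coherent risk measure $\rk$, the following are equivalent: \textup{(i)} $\rk$ is regular; \textup{(ii)} some algorithm has regret $O(\log n)$ on both $\nu$ and $\nu'$; \textup{(iii)} $\rk(B_\delta)=O(\delta^\beta)$ as $\delta\to0$, for some $\beta>0$.

For the entropic value--at--risk~\cite{evar}, $\rk(X)=\sup\{\E_{\mathbb Q}X:\KL(\mathbb Q\|\Prob)\leq c\}$ with $c>0$, every algorithm has $\max\{\R_n^\rk(\A,\nu),\R_n^\rk(\A,\nu')\}=\Omega(\sqrt n)$.
\end{theorem}

The uniqueness of the best arm is also needed. In the next example every algorithm has zero expected regret.

\begin{theorem}\label{thm:ties}
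Let $\rk(X)=Q_X(p)$ with $p\in(0,1)$, and let $\nu^\theta=(\mathcal N(\theta,1),\mathcal N(\theta,4))$. For every algorithm there is a fixed $\theta\in\mathbb R$ such that $\limsup_n\R_n^\rk(\A,\nu^\theta)/\sqrt n>0$.
\end{theorem}

\remark{1 (the obstruction)} A policy that knows $\theta$ pulls the noisy arm when it is behind its target and the quiet arm when it is ahead, as in McNamara's diffusion control problem~\cite{mcnamara} (see also~\cite{cez}). Following this rule requires knowing $\theta$ to within $o(1/\sqrt n)$, which $n$ samples do not allow.

\section{Discussion}\label{s:discussion}

The exponents can be anticipated by an informal calculation. Identifying the best arm with error probability $\delta$ costs about $c(\nu)\log(1/\delta)$ in exploration, and the risk measure charges about $\Pi(n,\delta)$ for the error. The expectation charges $n\delta$, which leads to $\delta\approx1/n$. A quantile ignores the size of the loss, but it does notice that a mass $\delta$ has moved. The density of the total reward is of order $1/\sqrt n$, so the quantile moves by $\delta\sqrt n$, and $\delta\approx n^{-1/2}$ is enough. More generally, when $H$ is approximately linear in $\delta$ and the influence function~\cite{hampel} of $\rk$ at the Gaussian grows like $x^q$, the calculation gives $\kappa=(1+q)/2$.

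This also shows why the risk of the reward differs from the risk of the pseudo--regret. A fixed quantile of $\tR_n$ tolerates a small constant error probability, while a quantile of the reward needs $n^{-1/2}$. In the other direction, keeping $\|\tR_n\|_p$ logarithmic needs an error probability of about $n^{-p}$, while the semideviation of the reward tolerates $n^{-(p+1)/2}$. The noise of the best arm can thus make a rare error either more or less costly.

\section{Conclusions}\label{s:conclusions}

For regular risk measures and a unique best arm, the multi--period problem raised in~\cite{slm} is equivalent, at the logarithmic scale, to the risk--neutral one. The attitude to risk enters only through $\kappa$, which scales the amount of exploration. Several questions remain.

\medskip\noindent\textbf{Finite horizons.} Our results are asymptotic, and the lower--order terms of \textsl{GCC} vanish slowly. Sharp finite--time bounds would show how the level of a quantile or of a conditional value--at--risk enters.

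\medskip\noindent\textbf{Several optimal arms.} Theorem~\ref{thm:ties} relies on the non--convexity of quantiles. We do not know whether Theorem~\ref{thm:main} extends to ties for coherent risk measures.

\medskip\noindent\textbf{Other criteria.} The mean--variance of the total reward is not monotone, and the certainty equivalent of exponential utility is not homogeneous. Neither is covered here.

\appendix

\section{The Risk Exponent}

The function $u\mapsto\Phi'(\Phi^{-1}(u))$ is concave, non--negative, and equal to $1/\sqrt{2\pi}$ at $1/2$. It is therefore at least $\bar u/2$, and so
\begin{equation}\label{eq:gauss}
|\Phi^{-1}(u\pm e)-\Phi^{-1}(u)|\leq 4e/\bar u\qquad\text{for }0\leq e\leq\bar u/2 .
\end{equation}

\begin{proof}[Proof (Lemma~\ref{l:exponent})]
Let $d(u)=Q_{G+xB_\delta}(u)-\Phi^{-1}(u)\in[0,x]$. We have $\Prob[G+xB_\delta\leq y]\geq(1-\delta)\Phi(y)$. If $1-u\geq4\delta$, then $u/(1-\delta)\leq u+2u\delta$ and $2u\delta\leq\bar u/2$. Using~\eqref{eq:gauss} and $\bar u\geq u(1-u)$, we get
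\begin{equation}\label{eq:d}
d(u)\leq x\,\I\{1-u<4\delta\}+\frac{8\delta}{1-u}\,\I\{1-u\geq4\delta\}.
\end{equation}

(a) For $x\geq2$, \eqref{eq:d} gives $d(u)\leq x(4\delta/(1-u))^\gamma$, so $H(x,\delta)\leq Ax(4\delta)^\gamma$. Together with $\Pi(n,\delta)\leq n$, this shows $\kappa\leq1/\gamma$.

Next choose $u_0\in(0,1/2)$ with $Au_0^\gamma\leq1/2$. For $\bar u\geq u_0$, the point $y=Q_{G+B_\delta}(u)$ lies in a fixed compact interval. Thus, for a constant $c_0>0$,
\[
y-\Phi^{-1}(u)\geq\Phi(y)-u=\delta\big(\Phi(y)-\Phi(y-1)\big)\geq c_0\delta .
\]
Applying~\eqref{eq:regular} to $X=G+c_0\delta$ and $Y=G+B_\delta$ gives $c_0\delta-H(1,\delta)\leq c_0\delta/2$. Hence $\Pi(n,n^{-a})\geq c_0n^{1/2-a}/2$, and $\kappa\geq1/2$.

(b) Regularity holds with $A=\int\bar u^{-\gamma}d\omega$, and $g(t)\leq At^\gamma$. For $0<\beta'<\beta$ we have $g(t)=O(t^{\beta'})$ and $\int(1-u)^{-\beta'}d\omega<\infty$. Integrating~\eqref{eq:d} gives $H(x,\delta)=O(x\delta^{\beta'}+\delta^{\min(\beta',1)})$. So $\kappa\leq\max(1/2,1/\beta')$.

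Conversely, $d(u)\geq x/2$ when $1-\delta/2<u\leq\Phi(x/2)$. Therefore
\[
\Pi(n,n^{-a})\geq\frac n2\Big(g(n^{-a}/2)-g\big(1-\Phi(\sqrt n/2)\big)\Big)=\frac n2\,g(n^{-a}/2)-o(1).
\]
This is unbounded if $a\beta<1$. With (a), we obtain $\kappa\geq\max(1/2,1/\beta)$.

(c) The functional is subadditive. It is non--positive when $X\leq0$, since then $(X-\E X)_+\leq-\E X$. So it is monotone, and $\rk(X)-\rk(Y)\leq\rk((X-Y)_+)\leq2\|(X-Y)_+\|_p$. Under the quantile coupling this gives~\eqref{eq:regular} for any $\gamma<1/p$. Now take $x=\sqrt n$ and $\delta=n^{-a}$ with $a>p/2$. Then $\delta x^p\to0$, $\delta x=o(\delta x^p)$, and
\[
\E(G+xB_\delta-x\delta)_+^p=\E G_+^p+(1+o(1))\,\delta x^p .
\]
Hence $\Pi(n,n^{-a})$ is of exact order $n^{(p+1)/2-a}$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{l:calib})]
(a) Fix $a>a'>\kappa$ and let $N=n\log^2n$. For large $n$ we have $n^{-a}\leq N^{-a'}$, so
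\[
\sqrt n\,H(\sqrt n\log n,n^{-a})\leq\Pi(N,N^{-a'})/\log n\to0 .
\]
The left side is thus eventually at most $1$ along a sequence $a_n\downarrow\kappa$ that decreases slowly enough. Take $\eps_n=n^{-a_n}/2$, and recall that $\kappa\geq1/2$.

(b) Let $0<a_j<\kappa$ with $a_j\to\kappa$. The function $\Pi(N,N^{-a_j})$ is unbounded and at most $N$, so it is at least $1$ at arbitrarily large values $N=N_j$. Let $\delta_j=N_j^{-a_j}$ and $n_j=\lceil N_j\log^{11}N_j\rceil$. For large $N_j$ we have $n_j/\log^{10}n_j\geq N_j$, and so
\[
\sqrt{n_j}\,H(\sqrt{n_j}/\log^5n_j,\delta_j)\geq\sqrt{n_j/N_j}\;\Pi(N_j,\delta_j)\geq\log^5n_j .\qedhere
\]
\end{proof}

\section{The Regret}

Fix an instance and a regular $\rk$. Constants may depend on both, but not on $n$ or on the policy. Let
\[
h=\lceil\log n\log\log n\rceil,\qquad m=\lfloor n/\log^4n\rfloor,\qquad \sigma_n=\sigma\sqrt n,\qquad L_n^*=\sum_{s=1}^n(\mu^*-X_{i^*,s}).
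\]
We write $e_n$ for any sequence that decays faster than every power of $n$, and call an event of probability at most $e_n$ \textit{negligible}. A random variable or event is \textit{$r$--local} if it is determined by the internal randomization, the observations of the suboptimal arms, and $(O_{i^*,s})_{s\in J}$ for a deterministic $J\subset\{1,\ldots,n\}$ with $|J|\leq r$.

The next lemma is the core of the analysis. Early exploration is charged at its expectation, whatever the risk measure, while a wrong commitment is charged through $H$.

\begin{lemma}\label{l:risk}
Fix $C>0$ and $\eta\in(0,1)$. Consider a policy for each $n$ in an infinite set of horizons.

\textup{(a)} If $D_n\in[0,Ch]$ is $m$--local and $\tR_n\geq D_n$, then
\[
\rk(L_n)\geq\sigma_n\rk(G)+(1-\eta)\E D_n-o(\log n).
\]

\textup{(b)} If $D_n\in[0,Ch]$ and the event $F_n$ are $Ch$--local, $\Prob[F_n]\leq\eps_n$, and $\tR_n\leq D_n$ outside $F_n$, then
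\[
\rk(L_n)\leq\sigma_n\rk(G)+(1+\eta)\E D_n+o(\log n).
\]

\textup{(c)} If $F_n$ is $Ch$--local, $\tR_n\geq m/C$ on $F_n$, and $\Prob[F_n]\geq2\delta$ for some $\delta=\delta(n)\geq n^{-C}$, then
\[
\rk(L_n)\geq\sigma_n\rk(G)+\sigma_nH(\sqrt n/\log^5n,\delta)-O(h).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: coupling with the optimal arm.} Let $\xi_{i,s}=X_{i,s}-\mu_i$ for $i\neq i^*$. Read the optimal arm backwards, $\xi_{i^*,s}=X_{i^*,n+1-s}-\mu^*$. For any policy,
\[
L_n-L_n^*-\tR_n=\sum_{s\leq n-T_{i^*,n}}\xi_{i^*,s}-\sum_{i\neq i^*}\sum_{s\leq T_{i,n}}\xi_{i,s}.
\]
The right side has $2(n-T_{i^*,n})\leq2\tR_n/\Delta_{\min}$ terms. With $U_{i,t}=|\sum_{s\leq t}\xi_{i,s}|-\eta\Delta_{\min}t/2$, we obtain
\begin{equation}\label{eq:couple}
|L_n-L_n^*-\tR_n|\leq\eta\tR_n+W,\qquad W=\sum_{i=1}^K\max_{0\leq t\leq n}U_{i,t}.
\end{equation}
Choose $\lambda>0$ so small that $\log\E e^{\pm\lambda\xi_{i,1}}\leq\lambda\eta\Delta_{\min}/4$ for all $i$. Chernoff's bound then gives $\Prob[U_{i,t}>y]\leq2e^{-c(t+y)}$ for $y\geq0$ and some $c>0$. So $W$ has exponential tails, uniformly in $n$. Since $h/\log n\to\infty$, outside a negligible event $W$ equals
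\[
\bar W=h\wedge\sum_{i=1}^K\max_{0\leq t\leq h}U_{i,t}.
\]
The variable $\bar W\in[0,h]$ is $h$--local, and $\E\bar W=O(1)$.

\smallskip\textit{Step 2: Gaussian approximation in the tails.} For every $O(h)$--local event $E$ and all $y$,
\begin{equation}\label{eq:kmt}
\Prob[E]\,\Phi\Big(\frac{y-O(h)}{\sigma_n}\Big)-e_n\leq\Prob[E,\,L_n^*\leq y]\leq\Prob[E]\,\Phi\Big(\frac{y+O(h)}{\sigma_n}\Big)+e_n .
\end{equation}
We use the theorem of Koml\'os, Major and Tusn\'ady~\cite{kmt}. It states that a sum $S_n$ of $n$ centered i.i.d.\ variables, with variance $\sigma^2$ and an exponential moment, can be coupled with $G$ so that $\Prob[|S_n-\sigma_nG|>c_1\log n+z]\leq c_2e^{-c_3z}$ for all $z>0$. The positive constants depend only on the law of the summands. Taking $z=h$ proves~\eqref{eq:kmt} when $E$ is the sure event.

For a general $E$, delete from $L_n^*$ the terms indexed by its set $J$. By Chernoff's bound this changes the sum by $O(h)$ outside a negligible event. The remaining sum is independent of $E$, and~\eqref{eq:kmt} follows. We also note that $\{|L_n^*|>n^{3/4}\}$ is negligible.

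\smallskip\textit{Step 3: Gaussian approximation in the center.} For every $2m$--local $D$ with $|D|=O(h)$,
\begin{equation}\label{eq:be}
\sup_y\Big|\Prob[L_n^*+D\leq y]-\Phi\Big(\frac{y-\E D}{\sigma_n}\Big)\Big|=O(n^{-1/2}).
\end{equation}
By shifting $y$ we may assume $\E D=0$. Let $L'$ be the part of $L_n^*$ indexed by the set $J$ of $D$, and let $\tilde\sigma=\sigma\sqrt{n-|J|}$. The other terms are independent of $(L',D)$. The Berry--Esseen theorem applied to them gives $\Prob[L_n^*+D\leq y]=\E\,\Phi((y-L'-D)/\tilde\sigma)+O(n^{-1/2})$. Since $\Phi'$ is Lipschitz,
\[
\Phi\Big(\frac{y-L'-D}{\tilde\sigma}\Big)-\Phi\Big(\frac{y-L'}{\tilde\sigma}\Big)=-\frac{D}{\tilde\sigma}\,\Phi'\Big(\frac y{\tilde\sigma}\Big)+O\Big(\frac{h(|L'|+h)}{n}\Big).
\]
The expectation of the right side is $O(h(\sqrt m+h)/n)=O(n^{-1/2})$. Thus $\Prob[L_n^*+D\leq y]=\Prob[L_n^*\leq y]+O(n^{-1/2})$, and Berry--Esseen for $L_n^*$ gives~\eqref{eq:be}.

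\smallskip\textit{Step 4: from quantiles to risk.} Call a level $u$ \textit{relevant} if $\bar u\geq n^{-2/\gamma}$, and \textit{central} if $\bar u\geq1/h$. We will compare $L_n$ with variables of the form $\sigma_nG+bB_\delta+O(h)$, where $0\leq b\leq\sigma n\log n$. All these variables have quantiles of size $O(n\log n\log(1/\bar u))$. For $L_n$, this holds because $|L_n|\leq\sum_i\sum_{s\leq n}|X_{i,s}-\mu^*|$, so that $\E e^{\lambda|L_n|/n}=O(1)$ for small $\lambda$ by convexity. Levels that are not relevant therefore contribute $o(1)$ to~\eqref{eq:regular}. For any two such variables $X$ and $Y$, we conclude:
\begin{itemize}
\item If $Q_X\leq Q_Y+O(h)$ at all relevant levels, then $\rk(X)\leq\rk(Y)+O(h)$.
\item If in addition $Q_X(u)\leq Q_Y(u)+O(1/\bar u)$ at all central levels, the error improves to $O(h^{1-\gamma})=o(\log n)$. Indeed, $\bar u^\gamma\min(h,1/\bar u)\leq h^{1-\gamma}$.
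\end{itemize}

\textit{Proof of (a).} Let $D=(1-\eta)D_n-\bar W$, which is $2m$--local. By~\eqref{eq:couple}, $L_n\geq L_n^*+D$ outside a negligible event. At $y=Q_{L_n}(u)$, \eqref{eq:kmt} and~\eqref{eq:be} give
\[
u\leq\Phi\Big(\frac{y+O(h)}{\sigma_n}\Big)+e_n,\qquad\qquad u\leq\Phi\Big(\frac{y-\E D}{\sigma_n}\Big)+O(n^{-1/2}).
\]
We invert these with~\eqref{eq:gauss}. The difference $\sigma_n\Phi^{-1}(u)+\E D-y$ is at most $O(h)$ at relevant levels and at most $O(1/\bar u)$ at central levels. Step~4 gives the claim.

\smallskip\textit{Proof of (b).} Let $D=(1+\eta)D_n+\bar W$, $b=\sigma n\log n$ and $Y=\sigma_nG+bB_{2\eps_n}$. Lemma~\ref{l:calib}(a) gives $\rk(Y)\leq\sigma_n\rk(G)+\sigma$. Outside $F_n$ and a negligible event, $L_n\leq L_n^*+D$. Since $\eps_n\leq n^{-1/2}$, \eqref{eq:be} and~\eqref{eq:gauss} show that at central levels
\[
Q_{L_n}(u)\leq\sigma_n\Phi^{-1}(u)+\E D+O(1/\bar u)\leq Q_Y(u)+\E D+O(1/\bar u).
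\]
Now let $u$ be relevant and $y=Q_Y(u)$. By~\eqref{eq:couple}, $L_n=O(n)$ outside a negligible event. So if $y\geq b/2$, then $Q_{L_n}(u)\leq y$. If $y<b/2$, then
\[
u=\Prob[Y\leq y]\leq(1-2\eps_n)\Phi(y/\sigma_n)+e_n,\qquad\qquad\Phi(y/\sigma_n)\geq u .
\]
Applying~\eqref{eq:kmt} to the complement of $F_n$, we get for a large constant $C'$
\[
\Prob[L_n\leq y+C'h]\geq(1-\eps_n)\Phi(y/\sigma_n)-e_n\geq u+\eps_nu-e_n\geq u .
\]
The last step holds because $\eps_nu$ is bounded below by a power of $n$. In both cases $Q_{L_n}(u)\leq Q_Y(u)+O(h)$. Step~4, applied to $L_n$ and $Y+\E D$, gives the claim.

\smallskip\textit{Proof of (c).} Let $b=\sigma n/\log^5n=o(m)$ and $Y=\sigma_nG+bB_\delta$. Use~\eqref{eq:couple} with $\eta=1/2$. Outside a negligible event we have $L_n\geq L_n^*-h$, and also $L_n>2b$ on $F_n$. Let $u$ be relevant and $y=Q_Y(u)$. Then $y\leq b+\sigma_n\Phi^{-1}(u)\leq2b$, and $(1-\delta)\Phi(y/\sigma_n)\leq u\leq\Phi(y/\sigma_n)$. Applying~\eqref{eq:kmt} to the complement of $F_n$, we get for a large constant $C'$
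\[
\Prob[L_n\leq y-C'h]\leq(1-2\delta)\Phi(y/\sigma_n)+e_n\leq u-\delta u+e_n<u .
\]
So $Q_Y(u)\leq Q_{L_n}(u)+C'h$, and Step~4 gives $\rk(Y)\leq\rk(L_n)+O(h)$. By homogeneity, $\rk(Y)=\sigma_n\rk(G)+\sigma_nH(\sqrt n/\log^5n,\delta)$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{l:oracle})]
Lemma~\ref{l:risk}(a) with $D_n=0$ gives the lower bound for every sequence of policies. Lemma~\ref{l:risk}(b) with $D_n=0$ and $F_n=\emptyset$ gives the upper bound for the policy that always pulls $i^*$.
\end{proof}

\section{\textsl{GCC} Theoretical Analysis}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
The expectation is regular with $\kappa=1$, by Lemma~\ref{l:exponent}(b). So it is enough to prove that (i) and (ii) are equivalent for every regular $\rk$.

\smallskip\textit{From an algorithm to tests.} Suppose that $\A$ achieves $\kappa f$. Take $n_j$ and $\delta_j$ from Lemma~\ref{l:calib}(b), and let $h$ and $m$ correspond to $n=n_j$. The test $\T_j(i)$ runs the first $m$ rounds of $\A$ with horizon $n$. It stops and rejects as soon as arms other than $i$ have been pulled $h$ times in total. If this does not happen, it accepts. Set
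\[
\alpha_j=2\delta_j,\qquad\qquad\zeta_j=(\log\log n_j)^{-1/2}.
\]
None of these choices depends on the instance. Fix $\nu\in\M$, and view each test as an initial segment of the full run of $\A$.

Let $i\neq i^*$, and let $F_n$ be the event that $\T_j(i)$ accepts. This test reads at most the first $h$ observations of $i^*$, so $F_n$ is $h$--local. On $F_n$ we have $\tR_n\geq\Delta_i(m-h)$. Suppose that $\Prob[F_n]>\alpha_j$ for infinitely many $j$. Along these horizons, Lemmas~\ref{l:risk}(c), \ref{l:calib}(b) and~\ref{l:oracle} give $\R^\rk_n\geq\sigma\log^5n-O(h)$. This contradicts $\R_n^\rk=O(\log n)$, and (T1) follows.

Let $D_n$ be the pseudo--regret of $\T_j(i^*)$. It is $m$--local, and $D_n\leq\min(\tR_n,\Delta_{\max}h)$. Lemmas~\ref{l:risk}(a) and~\ref{l:oracle} give $(1-\eta)\E D_n\leq(\kappa f(\nu)+o(1))\log n$ for every $\eta\in(0,1)$. Since $\log(1/\alpha_j)\sim\kappa\log n$, this proves (T3). Finally, rejection implies $D_n\geq\Delta_{\min}h$. By Markov's inequality it has probability $O(1/\log\log n)$, which proves (T2).

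\smallskip\textit{From tests to an algorithm.} Suppose that $f$ is certifiable, fix $\nu\in\M$, and run \textsl{GCC}. Every fixed index eventually satisfies the constraint that defines $j$, so $j\to\infty$ and $\ell_j\sim\log(1/\alpha_j)$. The choices of $j$ and $k$ give
\[
k\log(1/\alpha_j)\sim\kappa\log n,\qquad kt_j=O(h),\qquad k\zeta_j^2=\Omega\big(\log n/(\log\log n)^3\big).
\]
Let $D_n$ be the pseudo--regret before the commitment, and let $F_n$ be the event that the algorithm commits to a suboptimal arm. The first two phases always last $O(h)$ rounds. Hence $D_n=O(h)$, and both $D_n$ and $F_n$ are $O(h)$--local. Outside $F_n$ we have $\tR_n=D_n$.

Given the guess, the $k$ runs are independent copies of the same test. By (T1) and a union bound over the set of accepting runs, a wrong guess passes with probability at most
\[
2^k\alpha_j^{(1-2\zeta_j)k}=e^{-k\ell_j}\leq\eps_n/2 .
\]
The replacement step uses $h$ new samples per arm, so it errs with negligible probability by Chernoff's bound. Thus $\Prob[F_n]\leq\eps_n$ for large $n$.

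The guess is wrong with probability $e^{-\Omega(\sqrt{\log n})}=o(1/h)$. By (T2) and Hoeffding's inequality, a correct guess fails with probability at most $e^{-2k\zeta_j^2}=o(1/h)$. Using (T3),
\[
\E D_n\leq O(\sqrt{\log n})+k\,(f(\nu)+o(1))\log(1/\alpha_j)+O(h)\,o(1/h)=(\kappa f(\nu)+o(1))\log n .
\]
Lemmas~\ref{l:risk}(b) and~\ref{l:oracle} now give $\limsup_n\R_n^\rk/\log n\leq(1+\eta)\kappa f(\nu)$ for every $\eta\in(0,1)$.
\end{proof}

\section{Analysis of the Limits}

\subsection{Coherent Risk Measures}

\begin{proof}[Proof (Theorem~\ref{thm:coherent})]
Let $\varphi(\delta)=\rk(B_\delta)$, a non--decreasing function. Logarithmic expected regret is achievable on Bernoulli arms, so (i) implies (ii) by Theorem~\ref{thm:main}.

\smallskip\textit{(iii) implies (i).} For a bounded $Z\geq0$ and $t>0$, we have $Z\leq t\sum_{l\geq0}\I\{Z>lt\}$, and the sum is finite. Subadditivity and $t\to0$ give $\rk(Z)\leq\int_0^\infty\varphi(\Prob[Z>z])\,dz$. By truncation this holds for unbounded $Z\geq 0$ as well.

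Take $0<\gamma<\min(\beta,1)$, and let $d$ be the supremum in~\eqref{eq:regular}. For a uniform $U$, let $Z=(Q_X(U)-Q_Y(U))_+$. Then $\Prob[Z>z]\leq2(d/z)^{1/\gamma}$. Since $\beta/\gamma>1$, we get $\rk(X)-\rk(Y)\leq\rk(Z)\leq Ad$ for a constant $A$.

\smallskip\textit{(ii) implies (iii).} For any algorithm, let $r_n$ be $1$ plus the larger of its two regrets. We use~\eqref{eq:couple} with $\eta=1/2$, which does not involve $\rk$. Both $W$ and $|L_n^*|/\sqrt n$ have exponential tails uniformly in $n$. Comparison with a fixed exponential variable gives $\rk(W)\leq C$ and $\rk(|L_n^*|)=O(\sqrt n)$. Always pulling $i^*$ is one of the policies in the benchmark, so on both instances
\begin{equation}\label{eq:coh}
\rk(L_n^*+\tR_n/2)\leq\rk(L_n)+\rk(W)\leq\rk(L_n^*)+r_n+C .
\end{equation}

Let $y=2(r_n+C)$ and $E=\{T_{2,n}\leq8y\}$. Under $\nu$ we have $\tR_n/2=T_{2,n}/8$, so $y\leq\tR_n/2+y\,\I\{E\}$. Subadditivity and~\eqref{eq:coh} give $y\leq y/2+y\varphi(\Prob_\nu[E])$, that is, $\varphi(\Prob_\nu[E])\geq1/2$. A standard exponential variable stochastically dominates $\log(1/\delta)B_\delta$, so $\varphi(\delta)\to0$ as $\delta\to0$. Hence $\Prob_\nu[E]$ is bounded away from zero.

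The likelihood ratio of $\nu'$ to $\nu$ is at least $3^{-T_{2,n}}$, so $\Prob_{\nu'}[E]\geq e^{-C'r_n}$ for a constant $C'$. Suppose that $r_n\leq\sqrt n$ and $n$ is large. Under $\nu'$ we then have $\tR_n\geq n/8$ on $E$, and by~\eqref{eq:coh}
\begin{equation}\label{eq:phi}
\frac n{16}\,\varphi(e^{-C'r_n})\leq\rk(\tR_n/2)\leq\rk(L_n^*+\tR_n/2)+\rk(-L_n^*)=O(\sqrt n).
\end{equation}
If $r_n=O(\log n)$, this gives $\varphi(n^{-C''})=O(n^{-1/2})$ for some $C''>0$. Statement (iii) follows by monotonicity.

\smallskip\textit{Entropic value--at--risk.} This risk measure is coherent. For small $\delta$, the Bernoulli law with mean $q=c/\log(1/\delta)\geq\delta$ has divergence at most $q\log(1/\delta)=c$ from that of $B_\delta$. So $\varphi(\delta)\geq c/\log(1/\delta)$, and~\eqref{eq:phi} forces $r_n=\Omega(\sqrt n)$.
\end{proof}

\subsection{Tied Arms}

\begin{proof}[Proof (Theorem~\ref{thm:ties})]
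Suppose that $\R^\rk_n(\A,\nu^\theta)=o(\sqrt n)$ for every $\theta$. The function $\theta\mapsto\min(1,\R_n^\rk(\A,\nu^\theta)/\sqrt n)$ is measurable, since the benchmark does not depend on $\theta$. Its integral over $[0,2]$ tends to zero by bounded convergence. Hence there are $\theta_n\in[0,1]$ such that the regret is $o(\sqrt n)$ at both $\theta_n$ and $\theta_n'=\theta_n+n^{-1/2}$.

\smallskip\textit{Step 1: a potential.} We use the value function of the diffusion problem in~\cite{mcnamara}. Let $v(z)=4$ for $z<0$ and $v(z)=1$ for $z\geq0$. Let $\Psi$ be the distribution function with density proportional to $e^{-z^2/(2v(z))}$, so that $\Psi''(z)=-z\Psi'(z)/v(z)$. For any policy on $\nu^\theta$ and any $y\in\mathbb R$, set
\[
Y_t=y+\frac1{\sqrt n}\sum_{s\leq t}(Z_s-\theta),\qquad\tau_t=n^{-1/8}+1-\frac tn,\qquad z_t=\frac{Y_t}{\sqrt{\tau_t}} .
\]
Let $w_t\in\{1,4\}$ be the variance of the arm pulled in round $t+1$. With $z=x/\sqrt\tau$ and $w\in\{1,4\}$, the function $V(\tau,x)=\Psi(z)$ satisfies
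\[
-\partial_\tau V+\frac w2\,\partial_x^2V=-\frac{|z|\Psi'(z)}{2\tau}\,\Big|1-\frac w{v(z)}\Big| .
\]
For $\tau\geq n^{-1/8}$, both $\partial_\tau V$ and $\partial_x^2V$ are Lipschitz with constant $O(n^{1/4})$. A Taylor expansion therefore has expected error $O(n^{-5/4})$ in each round. Summing over rounds gives, uniformly in $y$ and in the policy,
\begin{equation}\label{eq:potential}
\E\Psi(z_n)=\Psi(y)-\E\Lambda+o(1),\qquad\Lambda=\frac1n\sum_{t=0}^{n-1}\frac{|z_t|\Psi'(z_t)}{2\tau_t}\,\Big|1-\frac{w_t}{v(z_t)}\Big|\geq0 .
\end{equation}
Moreover $Y_n=y-L_n/\sqrt n$ and $z_n=n^{1/16}Y_n$, so
\begin{equation}\label{eq:sandwich}
\Prob[Y_n\geq n^{-1/32}]-o(1)\leq\E\Psi(z_n)\leq\Prob[Y_n\geq-n^{-1/32}]+o(1).
\end{equation}

\smallskip\textit{Step 2: the algorithm follows two switching rules.} Let $q=\Psi^{-1}(p)$. A policy that knows $\theta$ can choose $w_t=v(z_t)$, which makes $\Lambda=0$. Taking any $y>q$ in~\eqref{eq:potential} and~\eqref{eq:sandwich} shows that the benchmark is at most $(q+o(1))\sqrt n$.

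We can thus choose $y=y_n\to q$ so that $\A$ has $\Prob[Y_n\geq n^{-1/32}]\geq p$ on each of the two instances. Denote the corresponding functions of the history by $(Y_t,\Lambda)$ for $\theta_n$ and by $(Y'_t,\Lambda')$ for $\theta_n'$. Then $Y'_t=Y_t-t/n$. By~\eqref{eq:potential} and~\eqref{eq:sandwich}, $\E_{\theta_n}\Lambda\to0$ and $\E_{\theta_n'}\Lambda'\to0$.

The divergence between the two laws of the history is at most $1/2$. By data processing, $\Prob_{\theta_n}[E]\log(1/\Prob_{\theta_n'}[E])\leq1/2+\log2$ for every event $E$. Hence $\Lambda+\Lambda'\to0$ in probability under $\theta_n$.

\smallskip\textit{Step 3: the two rules conflict.} We work under $\theta_n$. Let $t_1=\lceil n/2\rceil$ and $t_2=\lceil3n/4\rceil$. If $t_1\leq t<t_2$ and $Y_t\in[1/8,3/8]$, then $Y_t'\in[-5/8,-1/8]$. Whichever arm is pulled, such a round adds at least $c/n$ to $\Lambda+\Lambda'$, for a constant $c>0$. The number of these rounds is therefore $o(n)$ in probability, and so also in expectation.

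Let $\chi$ be a smooth convex function whose second derivative is supported in $[1/8,3/8]$ and is not identically zero. By Taylor expansion,
\[
\E\chi(Y_{t_2})-\E\chi(Y_{t_1})=\frac1{2n}\,\E\sum_{t=t_1}^{t_2-1}w_t\chi''(Y_t)+o(1)\to0 .
\]
On the other hand, each increment of $Y_t$ is conditionally a centered Gaussian with variance at least $1/n$. Gaussian smoothing preserves convexity, so backward induction gives $\E\chi(Y_{t_2})\geq\E\chi(Y_{t_1}+G/3)$ for large $n$, with $G$ independent of $Y_{t_1}$. The function $x\mapsto\E\chi(x+G/3)-\chi(x)$ is continuous and strictly positive, and $\E Y_{t_1}^2=O(1)$. So $\E\chi(Y_{t_2})-\E\chi(Y_{t_1})$ is bounded away from zero, a contradiction.
\end{proof}

\end{document}
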